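# EXACT UNLEARNING DESPITE VANISHING REGULARIZATION AND ARBITRARY DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much computation does it take to delete samples from a logistic regression? Known guarantees require substantial regularization or well-behaved features, or else pass over the retained data at every request. We determine the optimal amortized cost without these assumptions, for all nonnegative Lipschitz convex losses. Our algorithm, AUNT (Annealed UNlearning with a Table), unlearns exactly and keeps the summed loss within $\Delta$ of optimal. Up to a polynomial in the dimension and in logarithms of the other parameters, including the regularization, a deletion from a logistic regression on $n$ samples costs $n/\Delta$ for an arbitrary deletion order and $(n/\Delta)^{2/3}$ for a random one. If the labels follow a logistic model, the cost at statistical accuracy is polylogarithmic in $n$, whatever the features. The exponents $1$ and $2/3$ are optimal. We prove this unconditionally for convex losses, and for logistic regression by a reduction from Orthogonal Vectors.

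## 1 INTRODUCTION

An unlearning algorithm must update a trained model so that it looks as though certain samples were never used. It is worth running only if it is cheaper than retraining and about as accurate. Even for logistic regression, it has been hard to guarantee both at once.

Anonymous (2027) trace this difficulty to error bounds that need strong regularization and ignore the geometry of the features. Their algorithm UNCLE certifies a Newton step from local information, masks the remaining error with noise, and retrains when the certificate fails. It does well on random deletions from real datasets. However, it reads every retained sample at every request, no bound is known on how often it retrains, and its asymptotic analysis is left open. This leads to the question we study:

> *With almost no regularization and no assumptions on the data, how often must an accurate unlearning algorithm return to the retained samples?*

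We answer it up to factors polynomial in the dimension and logarithmic in everything else.

### 1.1 Formal Definition

Let $S=[n]$, $n\ge2$, index convex, $G$-Lipschitz losses $f_i:\mathbb R^d\to[0,\infty)$. For $R\subseteq S$ and $\lambda>0$, write

$$L_R(\theta)=\sum_{i\in R}f_i(\theta)+\frac\lambda2\|\theta\|^2,\qquad \mathrm{OPT}=\min_\theta L_S(\theta).$$

For logistic regression, $f_i(\theta)=\ln(1+e^{x_i^\top\theta})-Y_ix_i^\top\theta$ with $\|x_i\|\le G$, and $\mathrm{OPT}\le n\ln2$. Hinge, multiclass logistic and quantile losses are also covered.

A *deletion order* removes samples one at a time, giving retained sets $S=R_0\supset\dots\supset R_n=\emptyset$. It is independent of the algorithm's random seed $\omega$. The algorithm releases a model $\theta_t$ for every $R_t$.

**Definition 1 (Exact and accurate unlearning).** *An algorithm unlearns* exactly *if $\theta_t=\mathrm{Train}(R_t;\omega)$ for all $t$, where* Train *sees only the retained samples and the seed. It is* $\Delta$-accurate *if, for every dataset and order, with probability at least $1-1/n$,*

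$$L_{R_t}(\theta_t)\le\min L_{R_t}+\Delta\quad\text{for all }t.$$

Exactness implies certified unlearning (Ginart et al., 2019) with $\varepsilon=\delta=0$. The numbers $n,G,\lambda,\Delta$ are public hyperparameters and do not change upon deletion. Note that $\Delta$ refers to the *summed* loss. Thus $\Delta=1$ means an excess of $1/|R|$ per sample, compared with the usual statistical error of order $d/|R|$.

The *amortized cost* is the total number of loss evaluations and real arithmetic operations, including initial training, divided by $n$. Regularization and feature scale will enter only through

$$\Lambda=\ln(2nd)+\ln\big(1+nG/\sqrt{\lambda\Delta}\big).$$

To compete with all unregularized models of norm at most $\rho$, one may therefore take $\lambda=\Delta/\rho^2$ and pay only polylogarithmically in $\rho$.

### 1.2 Replay-and-Remember

Suppose Train accesses the data only by asking for values $L_R(\theta)$. A value computed once can be kept current with one subtraction per deletion. This suggests the following scheme.

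**Algorithm 1: Replay-and-Remember**

*State:* the seed $\omega$ and a table of pairs $(\theta,L_R(\theta))$, initially empty. For initial training, run steps 2 and 3. To delete sample $i$:

1. Remove $i$ from $R$, and subtract $f_i(\theta)$ from every stored value.
2. Rerun $\mathrm{Train}(R;\omega)$, answering its queries from the table. If a point is missing, compute its value by a pass over $R$ and store it.
3. Release the output of Train.

The scheme is exact by construction. A stored point costs at most $2n$ evaluations over its lifetime, so the amortized cost is governed by the number of *distinct* points that Train ever queries. The challenge is to find an accurate training algorithm that keeps asking the same questions as its data disappear.

### 1.3 Our Contributions

AUNT is Algorithm 1 with a version of simulated annealing (Algorithm 2) as Train. It needs no knowledge of which case below applies.

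**Unlearning Despite Vanishing Regularization.** Call a logistic regression *well specified* if its features are arbitrary and its labels are drawn independently from the logistic model at some $\theta^\circ$ with $\lambda\|\theta^\circ\|^2\le\Delta$.

**Theorem 1.1 (See Appendix A).** *AUNT is exact and $\Delta$-accurate. Its expected amortized cost, and the expected total number of requests at which it reads retained samples, are both at most $\mathrm{poly}(d,\Lambda)\cdot V$, where $V$ is as follows.*

| | Data | Deletion order | $V$ |
|---|---|---|---|
| (a) | arbitrary | arbitrary | $1+\mathrm{OPT}/\Delta$ |
| (b) | arbitrary | uniformly random | $(1+\mathrm{OPT}/\Delta)^{2/3}$ |
| (c) | well specified | uniformly random | $1+1/\Delta$ |
| (d) | well specified | independent of the labels | $1$, if $\Delta\ge C(d+\Lambda)$ |

*Here $C$ is an absolute constant. In (c) and (d) the expectation includes the labels.*

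Anonymous (2027) measure deletion capacity by the largest size of random requests for which at most half trigger a retrain. Cut a random order into requests of size $k$ and take $\Delta=1$. By (b), the capacity averaged over this stream is at least $n^{1/3}/\mathrm{poly}(d,\Lambda)$ for *every* logistic regression dataset. By (c), it is $n/\mathrm{poly}(d,\Lambda)$ for well-specified ones.

**The Exponents Are Optimal.** Our lower bounds use only accuracy, so they apply to every notion of certified unlearning.

**Theorem 1.2 (See Appendix E.2).** *Fix $d\ge2$ and let $1\le\Delta\le n/C_d$, for a large enough constant $C_d$. Consider $\Delta$-accurate algorithms that access the losses through values and subgradients, on instances with $\mathrm{OPT}\le n$ and $\Lambda=O(\log n)$. Every such algorithm needs, on some instance and order, $\Omega_d((n/\Delta)^{1-1/d})$ amortized queries in expectation. For $d=3$ it needs, on some instance and a uniformly random order, $\Omega((n/\Delta)^{2/3}/\log n)$.*

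A logistic loss can be learned from a few queries, so hardness for logistic regression has to be computational. In Orthogonal Vectors (OV), one is given two lists of $n$ vectors in $\{0,1\}^D$ and must decide whether some pair, one from each list, is orthogonal.

**Theorem 1.3 (See Appendix E.3).** *Fix $c\in(0,1)$ and $\epsilon\in(0,2/3)$, and let $\Delta=n^{1-c}$. Suppose logistic regression has a $\Delta$-accurate algorithm with expected amortized time $\mathrm{poly}(d,\Lambda)(n/\Delta)^{1-\epsilon}$ for all orders, or $\mathrm{poly}(d,\Lambda)(n/\Delta)^{2/3-\epsilon}$ for random orders. Then OV has a randomized algorithm with time $n^{2-\epsilon'}\mathrm{poly}(D)$ for some $\epsilon'>0$, in the same machine model.*

Such an algorithm would contradict the moderate-dimension OV conjecture (Abboud et al., 2018). Other fine-grained conjectures have recently been refuted (Alman & Vassilevska Williams, 2026), so we stress that Theorems 1.1 and 1.2 depend on none.

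### 1.4 Related Work

**Unlearning.** The guarantees of Guo et al. (2020), Neel et al. (2021) and Sekhari et al. (2021) degrade polynomially as strong convexity vanishes. Recent work on optimal utility and on streams of requests also assumes strong convexity (Regehr et al., 2026; Kuang & Xia, 2026). Rubinstein & Hopkins (2026) use local curvature instead and obtain rates for Gaussian features. Doikov & Koloskova (2026) treat logistic regression with a globally convergent Newton method, each iteration of which is a pass over the data.

The closest work is that of Ullah et al. (2021) and Ullah & Arora (2023), who unlearn exactly by coupling noisy training runs. The latter unlearn logistic regression with $O(n^{3/4})$ gradients at excess risk of order $n^{-1/2}$. That bound is dimension-free, but the risk scales polynomially with the norms of the features and the comparator. We know of no earlier bound at accuracy $\Delta=O(d)$ that is sublinear in $n$ and polylogarithmic in $1/\lambda$ on arbitrary data.

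**Techniques.** Storing the intermediate values of a stable training run appears in Ginart et al. (2019), and reusing a Markov chain's execution log appears in Feng et al. (2021). Narayanan & Rakhlin (2017) and Lee et al. (2019) track changing log-concave distributions under regularity assumptions. Annealing with repeated rounding is due to Kalai & Vempala (2006) and Lovász & Vempala (2006). We also use Rademacher–Menshov chaining, the PAC-Bayesian change of measure (Catoni, 2007), and, for case (d), the tempered-posterior argument of Zhang (2006). The main new steps are the count of distinct runs, the $2/3$ bound, and the lower-bound construction.

## 2 WHY THE EXPONENT IS 2/3

This section is informal. Annealing samples from Gibbs distributions $\pi_R\propto e^{-\eta L_R}$ with $\eta\lesssim d/\Delta$. Their shape adapts to the retained data, as UNCLE's noise does. Deleting a nonnegative loss can only increase the partition function, and its total increase limits how far $\pi_R$ can travel. This gives case (a).

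Under random deletions, $\pi_R$ moves diffusively. A decision near its threshold may flip many times, but the table pays for each outcome only once. We show that *three* different runs in a time interval are a second-order event. The cost is therefore controlled by *squared* Hellinger distances.

To see where $2/3$ comes from, take $m$ badly misclassified samples, each with a nearly linear loss of size $n/m$. As they are deleted, their combined pull performs a random walk of size $n/\sqrt m$. If the curvature is of that same order, ignoring one step of the walk costs $(n/m)^2/(n/\sqrt m)=n/m^{3/2}$. Every step thus forces a new model as long as $m\lesssim(n/\Delta)^{2/3}$, and a planar walk visits nearly $m$ different places. Appendix C shows that no dataset is substantially worse.

## 3 DISCUSSION AND LIMITATIONS

**Summary of Our Contributions.** When polynomial dependence on the dimension is allowed, weak regularization and poor conditioning cost only logarithmic factors. The remaining cost depends on the accuracy, the deletion order and the fit of the model.

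**Future Work.** The most useful next step would be to reduce the dependence on $d$. Requests that depend on released models (Gupta et al., 2021) also remain open.

**Limitations.** Our polynomial in $d$ has large degree, so AUNT is not a practical replacement for UNCLE. Costs are amortized over the full stream, accuracy refers to the retained training objective, and arithmetic is exact. The guarantee concerns released models, while the table may reveal the history. In case (a), the stored state can be unlearned too (Appendix C.4).

## A THE AUNT ALGORITHM AND PROOF OF THEOREM 1.1

### A.1 The Training Algorithm

**Notation.** For a large absolute constant $C_0$, set

$$\zeta=e^{-C_0\Lambda},\qquad H=d+\ln(1/\zeta),\qquad \eta_j=\frac{2H}\Delta\Big(1+\frac1H\Big)^{j-J}\quad(0\le j\le J).$$

Here $J=O(H\Lambda)$ is the least positive integer for which $\eta_0\le\lambda\zeta^2/(nG)^2$. Let $\pi_{R,j}$ be the density proportional to $e^{-\eta_jL_R}$. The parameters $N,B,M\le\mathrm{poly}(d,\ln(1/\zeta))$ are fixed in Appendix D. Write $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$.

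**Algorithm 2: Train$(R;\omega)$**

1. Draw $JN+1$ independent particles from $\mathcal N(0,I/(\lambda\eta_0))$.
2. For each stage $j=1,\dots,J$, remove the first $N$ remaining particles and let $A$ be the square root of their empirical covariance. Then move each remaining particle $x$ by $M$ steps of the following walk:
   - Draw $v$ uniformly from the unit sphere, $\xi$ from $[-B,B]$, and $U$ from $[0,1]$.
   - Propose $y=x+e^\xi Av$.
   - Move to $y$ if $U\le\frac12\min\{1,e^{-\eta_j(L_R(y)-L_R(x))}\}$.
3. Return the last particle.

The seed consists of the initial particles and a separate triple $(v,\xi,U)$ for each step. There are $K=\mathrm{poly}(d,\Lambda)$ steps in all. The *transcript* of a run is its string of $K$ accept/reject decisions. Together with the seed, it determines all queried points, of which there are at most $2K$.

### A.2 Three Propositions Imply Theorem 1.1

**Proposition A.1 (Sampling).** *Fix $R$.*

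1. *The output of Train has excess loss at most $\Delta$ with probability at least $1-1/(2n^2)$.*
2. *Let $x,y$ be the current and proposed points at any fixed step of stage $j$. For every measurable $F$ with values in $[0,1]$,*
$$\mathbb EF(x,y)\le e^2\sup_{z\in\mathbb R^d}\int\pi_{R,j}(x)F(x,x+z)\,dx+n^{-2}.$$

For the analysis only, pad the data with zero losses so that the stream has length $2^\ell<2n$. If the order is random, place them at random. This does not change the runs that occur. The *dyadic intervals* of level $l\le \ell$ are the intervals $[i2^l,(i+1)2^l]\subseteq[0,2^\ell]$ with $i$ an integer. Define

$$V_{j,l}=\sum_{[a,b]\text{ dyadic of level }l}h^2(\pi_{R_a,j},\pi_{R_b,j}).$$

**Proposition A.2 (Counting).** *For a fixed dataset and order, the expected number of distinct transcripts over the stream is at most $O(K^2)\big(1+(\ell+1)^2\sum_{j,l}V_{j,l}\big)$.*

**Proposition A.3 (Variation).** *In each case of Theorem 1.1, $\mathbb EV_{j,l}\le\mathrm{poly}(d,\Lambda)\cdot V$ for all $j,l$.*

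*Proof of Theorem 1.1.* The table always holds the true values of $L_R$, so AUNT is exact. Accuracy follows from Proposition A.1 and a union bound over the $n+1$ releases.

Let $T$ be the number of distinct transcripts. A run with a previously seen transcript queries only stored points, so retained samples are read at no more than $T$ requests. The table has at most $2KT$ entries, each costing at most $2n$ evaluations. Each replay takes a further $\mathrm{poly}(d,\Lambda)$ operations, using a search tree for the table. Finally, Propositions A.2 and A.3 give $\mathbb ET\le\mathrm{poly}(d,\Lambda)V$. ∎

## B PROOF OF PROPOSITION A.2 VIA BRANCHING RUNS

Fix a dyadic interval $I$ with left endpoint $a$. Call the run on $R_a$ the *reference run*. Any string of $k-1$ decisions determines, with the seed, the points $x,y$ at step $k$. If this step belongs to stage $j$, its threshold for the set $R_t$ is

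$$\alpha^t=\tfrac12\min\{1,\pi_{R_t,j}(y)/\pi_{R_t,j}(x)\}.$$

Let $\underline\alpha$ and $\overline\alpha$ be the minimum and maximum over $t\in I$. Put

$$\delta=\overline\alpha-\underline\alpha,\qquad g=\sqrt{\overline\alpha}-\sqrt{\underline\alpha}.$$

The step is *split* if $\underline\alpha<U_k\le\overline\alpha$. At a step that is not split, all $t\in I$ decide alike. Write $\delta_k,g_k,\alpha_k$ for the values of $\delta,g,\alpha^a$ at step $k$ of the reference run.

**Lemma B.1.** *The probability that at least three transcripts occur in $I$ is at most $4K\sum_k\mathbb Eg_k^2$.*

*Proof.* For $b\in\{0,1\}$, let run $(i,b)$ follow the reference rule, except that decision $i$ is forced to be $b$, with $1$ meaning accept. This run does not depend on $U_i$.

If the reference run has no split step, all transcripts agree. Otherwise let $i$ be its first split step. If neither run $(i,0)$ nor run $(i,1)$ has a later split step, every transcript equals one of these two. So three transcripts require some $i<k$ and $b$ such that step $i$ of the reference run and step $k$ of run $(i,b)$ are both split. Integrating over $U_k$ and then $U_i$, this event has probability $\mathbb E[\delta_i\delta_k^{(i,b)}]$.

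We have $\delta_i\le g_i^2+2g_i\sqrt{\alpha_i}$, and always $\delta\le\min\{1,\sqrt2g\}$. By the AM–GM inequality,

$$\delta_i\delta_k^{(i,b)}\le2g_i^2+2\alpha_i\big(g_k^{(i,b)}\big)^2.$$

Since $\alpha_i\le1-\alpha_i$,

$$\sum_b\mathbb E\big[\alpha_i(g_k^{(i,b)})^2\big]\le\mathbb E\big[\alpha_i(g_k^{(i,1)})^2+(1-\alpha_i)(g_k^{(i,0)})^2\big]=\mathbb Eg_k^2.$$

The union bound is therefore at most $\sum_{i<k}(4\mathbb Eg_i^2+2\mathbb Eg_k^2)\le4K\sum_k\mathbb Eg_k^2$. ∎

**Lemma B.2.** *If step $k$ belongs to stage $j$, then*

$$\mathbb Eg_k^2\le18e^2(\ell+1)\sum_{[b,b']\subseteq I\text{ dyadic}}h^2(\pi_{R_b,j},\pi_{R_{b'},j})+n^{-2}.$$

*Proof.* Let $r_t=\sqrt{\pi_{R_t,j}}$ and $o=\max_{t\in I}|r_t-r_a|$. Put $m_t=\min\{r_t(x),r_t(y)\}$, so that $\sqrt{2\alpha^t}=m_t/r_t(x)$. Then

$$r_a(x)\big|\sqrt{2\alpha^t}-\sqrt{2\alpha^a}\big|\le\frac{m_t}{r_t(x)}|r_a(x)-r_t(x)|+|m_t-m_a|\le2o(x)+o(y).\tag{1}$$

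Hence $r_a(x)g(x,y)\le\sqrt2\,(2o(x)+o(y))$. For every $z$, Minkowski's inequality gives

$$\int r_a(x)^2g(x,x+z)^2\,dx\le18\int o^2.$$

Each $[a,t]\subseteq I$ is a union of at most $\ell+1$ consecutive dyadic intervals. By Cauchy–Schwarz, $o^2\le(\ell+1)\sum_{[b,b']\subseteq I}(r_b-r_{b'})^2$ pointwise. Now apply Proposition A.1(2) with $F=g^2$. ∎

*Proof of Proposition A.2.* Call a dyadic interval *crowded* if at least three transcripts occur in it. Unit intervals are not crowded, and parents of crowded intervals are crowded. If $Q$ intervals are crowded, the stream is thus covered by $Q+1$ uncrowded ones, and there are at most $2(Q+1)$ transcripts.

Sum Lemmas B.1 and B.2 over the fewer than $4n$ dyadic intervals. Each dyadic interval lies in at most $\ell+1$ of them, which gives the claim. ∎

## C PROOF OF PROPOSITION A.3 VIA FREE ENERGY

**Notation.** Fix $j,l$, and write $\eta=\eta_j\le2H/\Delta$. Rescale parameters by $\sqrt{\eta\lambda}$, which preserves Hellinger distances. In the new variable $\vartheta$, the density of $\pi_{R,j}$ relative to the standard Gaussian $\mu$ is $e^{-u_R}/Z_R$. Here $u_R=\eta\sum_{i\in R}f_i$ is $\Gamma$-Lipschitz, with $\Gamma=nG\sqrt{\eta/\lambda}$. Set

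$$\kappa=2d\big(1+\ln(1+\Gamma)\big)=O(d\Lambda),\qquad\nu=\mathcal N\big(0,(1+\Gamma)^2I\big).$$

We repeatedly use the change-of-measure inequality

$$\mathbb E_pF\le\mathrm{KL}(p\|q)+\ln\mathbb E_qe^F.\tag{2}$$

**Lemma C.1.** *For all $R$ and $\vartheta$, we have $-\ln Z_R\le u_R(\vartheta)+\|\vartheta\|^2/2+\kappa/2$. Moreover, $\mathrm{KL}(\pi_{R,j}\|\nu)\le\kappa$.*

*Proof.* Take $p=\mathcal N(\vartheta,(1+\Gamma)^{-2}I)$. Then $\mathbb E_pu_R\le u_R(\vartheta)+\sqrt d$ and $\mathrm{KL}(p\|\mu)\le\|\vartheta\|^2/2+d\ln(1+\Gamma)$. The first claim follows from (2) with $F=-u_R$.

That claim says that the Lebesgue density of $\pi_{R,j}$ is at most $(2\pi)^{-d/2}e^{\kappa/2}$. Integration by parts under $\pi_{R,j}$ gives $\mathbb E\|\vartheta\|^2\le d+\Gamma\,\mathbb E\|\vartheta\|$, so $\mathbb E\|\vartheta\|^2\le2d+\Gamma^2$. Hence $\mathrm{KL}(\pi_{R,j}\|\nu)\le\kappa/2+d\ln(1+\Gamma)+d=\kappa$. ∎

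Level $l$ cuts the samples into $m$ blocks of equal size. Number them in *reverse* order of deletion. Let $v_k\ge0$ be $\eta$ times the loss of block $k$, and let $\pi_k$ be the Gibbs distribution of the first $k$ blocks. Then $\pi_0=\mu$ and

$$\pi_k=\pi_{k-1}e^{c_k-v_k},\qquad c_k=-\ln\mathbb E_{\pi_{k-1}}e^{-v_k}\ge0.$$

With $h_k^2=h^2(\pi_{k-1},\pi_k)$, we must bound $V_{j,l}=\sum_kh_k^2$. By Lemma C.1,

$$\sum_kc_k=-\ln Z_S\le\eta\,\mathrm{OPT}+\kappa.\tag{3}$$

### C.1 Arbitrary Orders

We have

$$0\le h_k^2\le\mathrm{KL}(\pi_k\|\pi_{k-1})=c_k-\mathbb E_{\pi_k}v_k\le c_k.\tag{4}$$

Together with (3), this proves case (a).

### C.2 Random Orders

Case (b) follows from the next lemma.

**Lemma C.2.** *Let $\kappa'=\kappa(1+\ln m)$ and $\beta=\eta\,\mathrm{OPT}+8\kappa'$. For a uniformly random order, $\mathbb E\sum_kh_k^2\le13\,\beta^{2/3}\kappa'^{1/3}$.*

*Proof.* Condition on the unordered collection of blocks. Their order is then uniform. Put $s=(\kappa'/\beta)^{1/3}\le1/2$ and $a=1/s$, and truncate the losses to $\tilde v_k=\min\{v_k,a\}$.

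**From distance to a generalization gap.** Write $w=v_k-c_k$. Since $\mathbb E_{\pi_{k-1}}e^{-w}=1$,

$$D_k:=\mathbb E_{\pi_{k-1}}\tilde v_k-\mathbb E_{\pi_k}\tilde v_k=\mathbb E_{\pi_{k-1}}\big[(1-e^{-w})(\tilde v_k-\min\{c_k,a\})\big].$$

The two factors never have opposite signs, so $D_k\ge0$. If $c_k\le a-1$, the second factor has magnitude at least $\min\{1,|w|\}$. In that case

$$h_k^2=\mathbb E_{\pi_{k-1}}(1-e^{-w/2})^2=\mathbb E_{\pi_{k-1}}\big[|1-e^{-w}|\tanh(|w|/4)\big]\le D_k.$$

By (3), at most $\beta/(a-1)\le2s\beta$ indices have $c_k>a-1$. Each of them has $h_k^2\le2$. Thus

$$\sum_kh_k^2\le4s\beta+\sum_kD_k.\tag{5}$$

**Exchangeability.** Let $\bar v=\frac1m\sum_i\tilde v_i$, a function that does not depend on the order. For $1\le k<m$, define

$$X_k=\sum_{i\le k}(\bar v-\tilde v_i)=\sum_{i>k}(\tilde v_i-\bar v),\qquad x_k=\mathbb E\,\mathbb E_{\pi_k}X_k,\qquad b_k=\mathbb E\,\mathbb E_{\pi_k}\tilde v_k.$$

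The distribution $\pi_k$ is unchanged by permuting the first $k$ blocks or the last $m-k$. Therefore

$$\mathbb E\,\mathbb E_{\pi_k}\bar v=b_k+\frac{x_k}k,\qquad\mathbb E\,\mathbb E_{\pi_k}\tilde v_{k+1}=b_k+\frac{x_k}k+\frac{x_k}{m-k}.$$

Regroup $\sum_kD_k$ by distribution, and use $\tilde v_1\le a$ and $\tilde v_m\ge0$ for the two end terms. This gives

$$\mathbb E\sum_kD_k\le a+\sum_{k=1}^{m-1}x_k\Big(\frac1k+\frac1{m-k}\Big).\tag{6}$$

Also, (4) gives $\mathbb E_{\pi_k}v_k\le c_k$, so $\sum_kb_k\le\beta$.

**Concentration.** Let $k^*=\min\{k,m-k\}$. At a fixed $\vartheta$, the variable $X_k/a$ is, up to sign, a centered sum of $k^*$ draws without replacement from a population in $[0,1]$. That population has variance at most $\bar v/a$. Sampling with replacement can only increase the moment generating function (Hoeffding, 1963, Theorem 4). Using $e^t\le1+t+t^2$ for $|t|\le1$, we get

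$$\mathbb E\exp\big(sX_k/a-s^2k^*\bar v/a\big)\le1.$$

Apply (2) with $p=\pi_k$ and $q=\nu$, then average over the order. Lemma C.1 and Jensen's inequality give

$$x_k\le sk^*\Big(b_k+\frac{x_k}k\Big)+\frac{a\kappa}s.$$

As $sk^*/k\le1/2$, it follows that $x_k\le2sk^*b_k+2a\kappa/s$. Substituting into (6) and (5),

$$\mathbb E\sum_kh_k^2\le4s\beta+\frac1s+4s\beta+\frac{4\kappa'}{s^2}\le13s\beta.$$

The last step uses $\kappa'/s^2=s\beta$ and $s^2\beta\ge1$. ∎

### C.3 Well-Specified Labels

Center the losses at the true parameter: let $v_k^\circ=v_k-v_k(\vartheta^\circ)$ and $c_k^\circ=c_k-v_k(\vartheta^\circ)$. Lemma C.1 gives

$$\sum_kc_k^\circ\le\eta\lambda\|\theta^\circ\|^2/2+\kappa\le H+\kappa.\tag{7}$$

At each fixed $\vartheta$, the quantity $e^{-v_k^\circ/\eta}$ is a likelihood ratio and has mean one over the labels of block $k$.

**Case (c).** Applying (2) with $q=\nu$ to the log-likelihood ratio of the first $k$ blocks gives $\mathbb E\,\mathbb E_{\pi_k}[-\sum_{i\le k}v_i^\circ]\le\eta\kappa$. By exchangeability of the blocks, $\mathbb E\,\mathbb E_{\pi_k}[-v_k^\circ]\le\eta\kappa/k$. By (4), $h_k^2\le c_k^\circ-\mathbb E_{\pi_k}v_k^\circ$. Hence

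$$\mathbb E\sum_kh_k^2\le H+\kappa+\eta\kappa(1+\ln m).$$

**Case (d).** Choose $C$ so that $\Delta\ge4H$, and hence $\eta\le1/2$. Normalizing a vector at most doubles its distance from a given unit vector. Apply this in $L^2$ to $\sqrt{\pi_{k-1}}\,e^{-v_k^\circ/2}$:

$$h_k^2\le4\,\mathbb E_{\pi_{k-1}}(e^{-v_k^\circ/2}-1)^2\le4\,\mathbb E_{\pi_{k-1}}(e^{-v_k^\circ}-1)^2.$$

Given the order, the labels of block $k$ are independent of $\pi_{k-1}$. Since $2\eta\le1$, Jensen's inequality gives $\mathbb Ee^{-2v_k^\circ(\vartheta)}\le1$. Expanding the square yields $\mathbb Eh_k^2\le8\,\mathbb E(1-e^{-c_k^\circ})\le8\,\mathbb Ec_k^\circ$. By (7), the sum is at most $8(H+\kappa)$. This completes the proof of Proposition A.3. ∎

### C.4 Unlearning the Stored State

**Proposition C.3.** *Suppose that after each run AUNT discards the table entries that the run did not use. Then its stored state is a function of the retained samples and the seed, and the bound in case (a) still holds.*

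*Proof.* The first claim is immediate. A deletion now costs $\mathrm{poly}(d,\Lambda)$, plus $n\,\mathrm{poly}(d,\Lambda)$ if the transcript changes.

A change at time $t$ requires that some $U_k$ of the previous run lie between its old and new thresholds. This has probability at most $\sum_k\mathbb E|\alpha_k^{t-1}-\alpha_k^t|$. Inequality (1) holds by the same proof with all square roots removed. By Proposition A.1(2), each term is therefore $O(\|\pi_{R_{t-1},j}-\pi_{R_t,j}\|_1+n^{-2})$.

With blocks of size one, $\pi_{i-1}\ge e^{-c_i}\pi_i$, so $\|\pi_{i-1}-\pi_i\|_1\le2c_i$. Now sum using (3). ∎

## D PROOF OF PROPOSITION A.1

Call a log-concave density *round* if its covariance lies between $I/200$ and $200I$. A distribution is *$w$-warm* for $p$ if it is at most $wp$. The *flow* out of a set is the probability that one stationary step starts inside it and ends outside. We use four known facts.

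- **(F1)** A log-concave density on $\mathbb R$ with variance $\sigma^2$ is at most $1/\sigma$. A round density on $\mathbb R^d$ is at most $e^{O(d\ln2d)}$ (Lovász & Vempala, 2007, Lemma 5.5 and Theorem 5.14).
- **(F2)** For some $N=\mathrm{poly}(d,\ln(1/\zeta))$, the empirical covariance of $N$ independent log-concave samples is within a factor $2$ of the true covariance with probability $1-\zeta$. This follows from the exponential tail of the norm (ibid., Lemma 5.17) and Hoeffding's inequality for truncated entries.
- **(F3)** Hit-and-run resamples from $p$ restricted to a uniformly random line through the current point. For round $p$ and a $w$-warm start, it reaches total variation distance $1/4$ in $\mathrm{poly}(d,\ln2w)$ steps (Lovász & Vempala, 2006, Theorem 1.1).
- **(F4)** Suppose a lazy reversible chain with stationary density $p$ has flow at least $\Phi p(E)$ out of every set $E$ with $s<p(E)\le1/2$. After $t$ steps from a $w$-warm start, its distance from $p$ is at most $ws+w(1-\Phi^2/2)^t$ (Lovász & Simonovits, 1993, Corollary 1.5).

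If $\phi$ is convex with minimum $0$, dilation about its minimizer gives $\int e^{-\phi}\le t^d\int e^{-t\phi}$ for $t\ge1$. Applying this to $\phi/2$ and using Markov's inequality, the density $p\propto e^{-\phi}$ satisfies

$$p(\phi>b)\le2^de^{-b/2}.\tag{8}$$

**Lemma D.1.** *There are $B,M\le\mathrm{poly}(d,\ln(1/\zeta))$ with the following property. For a round target $p$, the walk of Algorithm 2 with $A=I$ is within distance $\zeta$ of $p$ after $M$ steps from any $8$-warm start.*

*Proof.* Set $s=\zeta/16$, and let $m_0$ be the number of steps in (F3) for $w=1/s$. Suppose $s<p(E)\le1/2$. Hit-and-run started from $p$ conditioned on $E$ leaves $E$ within $m_0$ steps with probability at least $1/4$. By a union bound, its flow out of $E$ is at least $p(E)/(4m_0)$.

Call a pair $(x,y)$ *good* if $e^{-B}\le\|x-y\|\le e^B$ and $|\ln p(x)-\ln p(y)|\le B$. For a stationary hit-and-run step, the three ways to fail have the following probabilities.

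- A step longer than $e^B$ has probability $O(de^{-2B})$, by Chebyshev's inequality.
- A log-ratio above $B$ has probability at most $2^{d+1}e^{-B/2}$, by (8).
- A step shorter than $e^{-B}$ has probability at most $200d/\rho^2+2e^{-B}(2\rho)^{d-1}\sup p$, for any $\rho>0$. The first term covers starting points farther than $\rho$ from the mean. For the second, fix the direction. Each line contributes at most $2e^{-B}\sup p$, and the lines within $\rho$ of the mean have measure at most $(2\rho)^{d-1}$.

Take $\rho=e^{B/(2d)}$. For a suitable polynomial $B$, the total is at most $s/(8m_0)$.

Now fix a direction $v$ and a good pair $y=x+tv$. By log-concavity, the integral of $p$ along this line is at least

$$|t|\max\{p(x),p(y)\}\frac{1-e^{-B}}B\ge\frac{|t|\max\{p(x),p(y)\}}{1+B}.$$

So the hit-and-run flow has density at most $(1+B)\min\{p(x),p(y)\}/|t|$ in the variables $(x,t)$. The flow of our walk has density $\min\{p(x),p(y)\}/(8B|t|)$. Its flow out of $E$ is therefore at least $p(E)/(64m_0B(1+B))$, and (F4) finishes the proof. ∎

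*Proof of Proposition A.1.* Write $p_j=\pi_{R,j}$ and $\phi_j=\eta_j(L_R-\min L_R)$.

**Consecutive stages.** The dilation inequality gives $p_j\le(1+1/H)^dp_{j-1}\le e\,p_{j-1}$. Conversely, $p_{j-1}\le e^2p_j$ on $\{\phi_{j-1}\le2H\}$. By (8), the complement of this set has $p_{j-1}$-mass at most $\zeta$.

The first bound implies $\mathrm{Cov}(p_j)\preceq e\,\mathrm{Cov}(p_{j-1})$. It also implies $\mathrm{Cov}(p_j)\succeq\mathrm{Cov}(p_{j-1})/(12e^2)$. To see this, apply (F1) to one-dimensional marginals, and note that a density bounded by $b$ has variance at least $1/(12b^2)$.

**Initialization.** At stage $0$, the Lipschitz constant $\Gamma$ of Appendix C is at most $\zeta$. Gaussian concentration gives $\mathrm{KL}(\mu\|p_0)\le\zeta^2/2$. By Pinsker's inequality, each initial particle is within distance $\zeta$ of $p_0$.

**Induction.** Suppose first that the particles entering stage $j$ are exactly independent with law $p_{j-1}$. Then $A$ is independent of the particles that move. For every $A$, the walk preserves $p_j$. Conditionally on $A$, the law of a particle at any step is thus at most $e^2p_j$ plus a measure of mass $\zeta$. The increment $y-x$ is conditionally independent of $x$. This proves claim 2 with additive error $\zeta$.

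By (F2), with probability $1-\zeta$ the density $p_j$ is round in the coordinates $A^{-1}x$. Lemma D.1 then shows that the particles end the stage conditionally independent, each within $2\zeta$ of $p_j$.

Total variation errors add over particles and stages, and sum to $O(J^2N\zeta)$. For large $C_0$, this sum plus $\zeta$ is at most $1/(2n^2)$. This proves claim 2 in general. Claim 1 follows from (8), because $\phi_J\le2H$ means that the excess loss is at most $\Delta$. ∎

## E PROOFS OF THEOREMS 1.2 AND 1.3

Notation in this appendix is local, and constants may depend on the integer $b\ge1$.

### E.1 Sweeping a Grid

The *sites* are the $N=(2r+1)^b$ points of $\{-r,\dots,r\}^b$, where $r$ exceeds a large constant. Given $\tau_1,\dots,\tau_m\in\mathbb R^b$, let $\sigma_k$ be the average of the first $k$. An index $k\in[m/2,m]$ *visits* site $s$ if $\|\sigma_k-s\|_\infty\le1/4$.

**Lemma E.1.** *There is a sequence that visits every site. For $b=2$, there is also an exchangeable random sequence that visits $\Omega(N/\log N)$ sites in expectation. In both cases $m=\Theta(N)$ and $\|\tau_i\|_\infty=O(N)$.*

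*Proof.* For the first claim, take $m=2N$. Keep $\sigma_k$ constant for $k\le N+1$, and let $\sigma_{N+1},\dots,\sigma_{2N}$ follow a Hamiltonian path of the grid. Set $\tau_k=k\sigma_k-(k-1)\sigma_{k-1}$.

For the second, take $m=\lfloor(r-1)^2/8\rfloor$ and $\tau_i=\xi+m\chi_i$. Here $\xi\in\{0,\frac12\}^2$ and $\chi_i\in\{\pm1\}^2$ are independent and uniform. Then $\sigma_k=\xi+(m/k)Z_k$, where $Z_k=\sum_{i\le k}\chi_i$.

For $k\ge m/2$, Chebyshev's inequality gives $\|(m/k)Z_k\|\le r-1$ with probability at least $1/2$. Given this, at least one of the four values of $\xi$ produces a visit. So the expected number of visits is at least $m/16$.

If $k<k'$ visit the same site, each coordinate of $Z_{k'}$ lies in an interval of length at most $1$ determined by $Z_k$. By parity it has only one possible value there, so this has probability at most $1/(k'-k)$. The expected number of ordered pairs of indices visiting a common site is thus $O(m\log m)$.

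By Cauchy–Schwarz, $(\mathbb E\,\text{visits})^2\le\mathbb E[\text{sites visited}]\cdot\mathbb E[\text{pairs}]$, which proves the claim. ∎

For each site, define the convex function

$$\psi_s(p)=2\langle s,p\rangle-\|s\|^2+\tfrac12\|p-s\|_1=\|p\|^2-\|p-s\|^2+\tfrac12\|p-s\|_1.$$

Distinct sites satisfy $\|s-s'\|^2\ge\|s-s'\|_1\ge1$, so

$$\psi_{s'}(s)+\tfrac12\le\psi_s(s)=\|s\|^2.\tag{9}$$

If $k$ visits $s$, Hölder's inequality gives, for all $p$,

$$\psi_s(p)-2\langle\sigma_k,p\rangle\ge\|s\|^2-2\langle\sigma_k,s\rangle=:\gamma_k.\tag{10}$$

Both constructions have one *heavy* sample for each $\tau_i$. In the adversarial order, these are deleted first, from $\tau_m$ downwards. For the random order, we use the exchangeable sequence and relabel it in reverse order of deletion, which preserves its law. Either way, when $k$ heavy samples remain, their average is $\sigma_k$.

### E.2 Proof of Theorem 1.2

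Let $b=d-1$, $\theta=(p,h)\in\mathbb R^b\times\mathbb R$, $W=20\Delta$ and $\lambda=n^{-3}$. Choose $B=O(rN)$ with $B\ge2|\langle\tau_i,s\rangle|$ for all $i,s$. The *base instance* has $m$ heavy losses and $n-m$ identical *light* losses, respectively

$$\frac Wm\big(B+h-2\langle\tau_i,p\rangle\big)_+\qquad\text{and}\qquad2W\big(\max_s\psi_s(p)-h\big)_+.$$

For a light index $i$ and a site $s$, *instance $(i,s)$* replaces $\psi_s$ by $\psi_s+\frac12$ in loss $i$ only.

Take $r$ to be a small constant times $(n/\Delta)^{1/(b+1)}$. Then $m\le n/2$, all these instances have $L_S(0)\le WB+W\le n$, and $N=\Theta((n/\Delta)^{b/(b+1)})$.

**Accurate models distinguish the instances.** Suppose $k$ visits $s$ while sample $i$ is retained. Let $X=0$ for the base instance and $X=\frac12$ for instance $(i,s)$. Put

$$u=h-2\langle\sigma_k,p\rangle-\gamma_k,\qquad W'=kW/m\in[W/2,W].$$

By (10), the heavy losses and loss $i$ alone give

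$$L_R(p,h)\ge W'(B+\gamma_k+u)+2W(X-u)_+\ge W'\big(B+\gamma_k+X+|u-X|\big).$$

By (9), all light losses vanish at $(s,\|s\|^2+X)$. The objective there is at most $W'(B+\gamma_k+X)+1$. An accurate model therefore has $|u-X|\le(\Delta+1)/W'\le1/5$. No model is accurate for both instances.

**A query tests few sites.** Let $s^\circ$ be a site nearest to $p$, and suppose $|s_a-s_a^\circ|\ge2$ in some coordinate $a$. Write $t=|p_a-s_a|$ and $t_0=|p_a-s_a^\circ|$. Then $t\ge t_0+1$ and $t\ge3/2$. Replacing $s_a$ by $s_a^\circ$ raises $\psi_s(p)$ by $(t-t_0)(t+t_0-\frac12)\ge1$. So the base instance and instance $(i,s)$ agree near $(p,h)$. Each query thus distinguishes the base instance from at most $3^b$ others.

**Counting.** Fix the order and a pair $(i,s)$ such that $s$ is visited while $i$ is retained. Run the algorithm on both instances with the same coins. Unless the base run makes a distinguishing query, the runs agree and one of them fails. So the base run makes such a query with probability at least $1-2/n$.

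In the adversarial order there are $(n-m)N$ such pairs. In the random order, condition on the relative order of the heavy samples. When exactly $k$ of them first remain, each light sample is still retained with probability $(k+1)/(m+1)\ge1/2$. There are thus $\Omega(nN/\log N)$ pairs in expectation, and by averaging this holds for some fixed multiset $\{\tau_i\}$. Dividing by $3^bn$ proves both bounds. ∎

### E.3 Proof of Theorem 1.3

Take $b=2$ for random orders, and an integer $b>1/\epsilon$ for arbitrary orders. We may assume that $n$ is large and $D\le n^{\min\{c,1-c\}/2}$, since otherwise brute force suffices.

**A linear program.** Assign a vector $q(s)\in\{0,1\}^D$ from the first list to each site, and set $q_0(s)=0$. Let $\mathcal B$ consist of about $n/\log^2n$ vectors from the second list. Put $\iota(s)=\min_{\beta\in\mathcal B}\langle\beta,q(s)\rangle$.

Let $P$ be the polytope of points $w=(p,h_0,\dots,h_D,v)$ satisfying

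$$h_a\ge\psi_s(p)+\tfrac12q_a(s)\quad\text{for all }a,s,\qquad v\ge-\sum_{a=1}^D\beta_a(h_a-h_0)\quad\text{for all }\beta\in\mathcal B,$$

together with $\|p\|_\infty\le r$, $|h_a|\le br^2+2$ and $|v|\le D+1$. These are $O(ND)+|\mathcal B|$ linear inequalities. The point $w_0=(0,1,\dots,1)$ satisfies each with slack at least $1/2$. Define

$$g_\sigma(w)=\frac{v+\sum_{a=0}^Dh_a}{D+1}-2\langle\sigma,p\rangle.$$

We claim that if $k$ visits $s$, then

$$\min_Pg_{\sigma_k}=\gamma_k+\frac{\|q(s)\|_1-\iota(s)}{2(D+1)}.\tag{11}$$

Let $e_a=h_a-\psi_s(p)-q_a(s)/2\ge0$. The constraint for a minimizing $\beta$ gives $v\ge-\iota(s)/2-\sum_ae_a$. With (10), this proves the lower bound. By (9), equality is attained at $p=s$, $h_a=\|s\|^2+q_a(s)/2$ and $v=-\iota(s)/2$.

Choose $B=\Theta(rN)$ with $B\ge m$ and $|g_{\tau_i}|\le B/2$ on $P$. Set $W=100(D+1)\Delta$ and $\varphi_i=\frac Wm(B+g_{\tau_i})$. Take $r$ as large as possible subject to $2WB\le n/80$. Then $N=\Theta((n/(D\Delta))^{b/(b+1)})$.

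**The dataset.** Write $\mathrm{sp}(t)=\ln(1+e^t)$. Any linear form in $\theta=(z,y)$, composed with sp, is the logistic loss of a sample with label $0$. For affine $F$, the expression $zF(y/z)$ is such a form. Take $\lambda=n^{-6}$ and use:

- heavy samples with forms $z\varphi_i(y/z)$;
- $\Theta(\log n)$ copies of the form $10n^2zF(y/z)-nz$ for each inequality $F\le0$ of $P$;
- *anchors* with form $-z$ for all remaining samples, of which there are at least $n/2$.

As long as $m/2$ heavy samples remain, so do $A\ge n/8$ anchors and a copy of every inequality. This is immediate for the adversarial order. For the random order it holds with probability $1-n^{-2}$, by Chernoff bounds applied to the last $n/3$ positions.

**Decoding.** Let $\Phi=\frac{kW}m(B+g_{\sigma_k})$ be the sum of the retained $\varphi_i$, and let $\Phi^*=\min_P\Phi$. On $P$ we have $\varphi_i\ge50\Delta$ and $2\le\Phi\le A/10$. For $w\in P$ and $1/4\le z\le n$, the bound $\mathrm{sp}(t)\le t_++e^{-|t|}$ gives

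$$L_R(z,zw)\le A\,\mathrm{sp}(-z)+z\Phi(w)+1.\tag{12}$$

Let $(z,y)$ be an accurate model. By (12) at $z=1$, its loss is at most $0.42A+\Delta+1$. This is less than both $A\,\mathrm{sp}(-1/4)$ and $n$, so $z>1/4$. Put $w=y/z$.

Since $\mathrm{sp}(t)\ge t$, every inequality of $P$ has $F(w)\le1/(2n)$. Hence $(1-\frac1n)w+\frac1nw_0\in P$, and so $\Phi(w)\ge\Phi^*-1\ge1$. Moreover,

$$L_R(z,y)\ge A\,\mathrm{sp}(-z)+z\Phi(w),$$

which forces $z\le n$. Comparing with (12) at the same $z$ gives $\Phi(w)\le\Phi^*+4(\Delta+1)$.

Thus $|\Phi(w)-\Phi^*|\le8\Delta$. By (11), consecutive values of $\iota(s)$ change $\Phi^*$ by at least $25\Delta$. So we recover $\iota(s)$ at every visited site, in time $\mathrm{poly}(D,\log n)$ each.

**Running time.** Split the first list into groups of size $N$ and the second into groups of size $|\mathcal B|$, repeating vectors if necessary. For each pair of groups, run $O(\log^2n)$ independent streams, each with a random assignment of vectors to sites. By Lemma E.1, every vector is then examined with high probability.

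There are $(n/N)\,\mathrm{polylog}(n)=o(n)$ streams, so with probability $1-o(1)$ all of them succeed. Each has $d=O(D)$ and $\Lambda=O(\log n)$. Let $\rho$ be $1$ or $2/3$ according to the case. The total expected time is

$$n^2(n/\Delta)^{\rho-\epsilon-b/(b+1)}\,\mathrm{poly}(D,\log n).$$

By our choice of $b$, the exponent of $n/\Delta=n^c$ is a negative constant. ∎
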